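# Convex Residual Networks: Near-Linear Sample Complexity at Any Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual networks with nonnegative weights have been observed not to overfit, although they have many parameters and no explicit regularization. We show that the sign constraint and a bound on the output are enough to prevent overfitting. Consider all networks with nonnegative weights and nondecreasing convex activations that map $[0,1]^n$ into $[0,1]$, with no restriction on depth, width or weight magnitudes. Their training and test errors are uniformly within $O(\epsilon)$ of each other after
$$\frac{n}{\epsilon^{2}}\exp\Big(O\Big(\sqrt{\ln n\,\ln(\epsilon^{-1}\ln n)}\Big)\Big)$$
samples. A single neuron needs $\Omega(n/\epsilon^2)$ samples, so the exponent of each variable is optimal when the other is fixed. It follows that monotone deep submodular functions of any size can be learned within any fixed factor $1+\epsilon$ from $n^{1+o(1)}$ samples. We also show that for $n\ge5$ a generic $C^2$ function cannot be decomposed into two parts that such networks approximate.

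## 1. Introduction

The number of samples needed to train a neural network is expected to grow with its size or with the magnitude of its weights. Nar & Sastry (2018) reported an apparent exception. They wrote each output of a classifier as the difference of two residual networks with nonnegative weights, and found that its training and test errors stayed close without regularization. They attributed this to the imperfect optimization of the biases. This leaves open whether such networks could overfit if they were made arbitrarily large and optimized perfectly.

Convexity does not settle the question, because bounded nondecreasing convex functions can fit arbitrary labels on exponentially many points. Networks with nonnegative weights, called *monotone*, form a smaller class; for example, they cannot approximate the maximum of two numbers (Bakaev et al., 2025). They are used to enforce shape constraints (Klein et al., 2026), and on the Boolean cube they are reflections of the deep submodular functions of Dolhansky & Bilmes (2016) and Bilmes & Bai (2017). Mikulincer & Reichman (2022), who focused on threshold activations, left tight generalization bounds for monotone networks as a problem for future study.

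The available size-independent bounds assume that some norm of the weights is small (Neyshabur et al., 2015; Golowich et al., 2018; Gonon et al., 2023; Nakhleh & Nowak, 2026). We assume only that the output is bounded. A bounded monotone network can be rewritten with path norm $O(n)$, and the contraction argument behind those results then gives a sample size of order $n^2$, up to logarithms. Bounds through the path norm stop there, since a single bounded neuron can have path norm $n$.

In this paper, we show that the correct order at any fixed accuracy is $n^{1+o(1)}$. In terms of this exponent, the entire class is as easy to learn as one neuron. The proof views the network as a flow in a tree. Contraction pays for all the flow that enters the tree, although most of it may overflow before reaching the root. We switch off most of the wasted flow with random gates that have short descriptions. We then construct a nonlinear expectation under which contraction remains valid and each gate is paid for in proportion to the capacity of its own node.

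The result extends to multiplicative approximation of set functions. General submodular functions cannot be learned within a factor $o(n^{1/3}/\log n)$ from polynomially many samples (Balcan & Harvey, 2018), whereas coverage functions, which have one layer, admit short $(1+\epsilon)$-approximate descriptions (Badanidiyuru et al., 2012). We prove that $n^{1+o(1)}$ samples suffice for monotone deep submodular functions of every depth.

Section 2 converts networks into trees, and Section 3 proves the comparison inequalities. The gates are constructed in Section 4. The main theorem and its consequences are given in Section 5, and their limitations are discussed in Section 6.

## 2. Monotone Networks as Trees

A *monotone network* is a function on $[0,1]^n$ built from constants and coordinates by finitely many nonnegative linear combinations and compositions with nondecreasing convex functions $\mathbb R\to\mathbb R$. This includes the residual networks of Nar & Sastry,
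$$h_0=x,\qquad h_l=h_{l-1}+W_l[V_l^\top h_{l-1}-b_l]_+,\qquad f=c^\top h_L+d,$$
where $W_l$, $V_l$ and $c$ are nonnegative. Let $\mathcal F_n$ be the set of monotone networks with values in $[0,1]$. Membership depends only on the two values $f(\mathbf 0)$ and $f(\mathbf 1)$. Throughout, $n\ge3$, and $C$ denotes an absolute constant that may change between occurrences.

For a standard Gaussian vector $\xi\in\mathbb R^N$, define
$$G_N(\mathcal F)=\sup_{x^1,\dots,x^N}\frac1N\,\mathbb E\sup_{f\in\mathcal F}\sum_{j=1}^N\xi_jf(x^j).$$
Consider $N$ i.i.d. examples and a loss with values in $[0,1]$ that is 1-Lipschitz in the prediction. By symmetrization and contraction (Ledoux & Talagrand, 1991; Bartlett & Mendelson, 2002), with probability at least $1-\eta$ every $f\in\mathcal F$ satisfies
$$|\text{test error}-\text{training error}|\le3G_N(\mathcal F)+\sqrt{\ln(2/\eta)/(2N)}.\tag{1}$$

As an example, consider the neurons $f_J(x)=\big(1-\sum_{i\in J}(1-x_i)\big)_+$ for $J\subseteq[n]$. They realize all binary patterns on the $n$ points $\mathbf 1-e_i$. If $N\ge n$, using each point at least $N/(2n)$ times gives
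$$G_N(\mathcal F_n)\ge\sqrt{n/(4\pi N)}.\tag{2}$$
The same points force every agnostic learner to use $\Omega(n/\epsilon^2)$ samples under the absolute loss (Anthony & Bartlett, 1999).

Now fix a sample, put $y^j=\mathbf 1-x^j$, and define the set of *labels*
$$\mathcal B=\big\{(1[y_i^j>t])_{j\in[N]}:\ i\in[n],\ t\in\mathbb R\big\}.$$
It contains $0$ and has at most $n(N+1)$ elements.

A *tree* is a finite rooted tree with a capacity $c_v>0$ at each node and a label $b_\ell\in\mathcal B$ at each leaf. Its nodes compute the vectors
$$g_\ell=c_\ell b_\ell,\qquad g_v=\min\Big(c_v,\sum_{u\text{ child of }v}g_u\Big),$$
where operations are coordinatewise. Its output $g$ is the vector at the root.

The *mass* $m_v$ is the total capacity of the leaves in the subtree of $v$. A tree is *admissible* if its root has capacity 1 and mass $n$, and $m_v\le nc_v$ for all $v$.

**Proposition 1.** *For every $f\in\mathcal F_n$, the vector $(f(\mathbf 1)-f(x^j))_j$ is the output of an admissible tree.*

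*Proof.* Each activation is evaluated at finitely many arguments on the sample and at $\mathbf 0,\mathbf 1$. After piecewise linear interpolation, we may therefore assume that all activations are ReLUs.

For a subnetwork $h$, write $\bar h=h(\mathbf 1)-h$. Then $\bar x_i=y_i$ and $\overline{h_+}=\min(h(\mathbf 1)_+,\bar h)$. Duplicate shared subnetworks, discard zero terms, move all multipliers to the inputs, and apply $\min(1,\cdot)$ at the top. This expresses $\bar f$ by nested truncated sums of terms $\alpha\min(y_i,\vartheta)$, initially with $\vartheta=1$. Call $\alpha\vartheta$ the size of such a term.

We arrange, from the bottom up, that for each node $v$ and each $i$, the terms in $y_i$ below $v$ have total size at most $c_v$. Suppose this holds strictly below $v$. On the axis $y=te_i$, no lower truncation then has any effect, so the sum entering $v$ is $\sum\alpha\min(t,\vartheta)$.

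If this exceeds $c_v$ at $t=1$, let $t_i$ be the point where it equals $c_v$, and replace each of these $\vartheta$ by $\min(\vartheta,t_i)$. The function at $v$ is unchanged, since by monotonicity it equals $c_v$ whenever $y_i\ge t_i$.

Finally, $\min(y_i,\vartheta)=\int_0^\vartheta1[y_i>t]\,dt$. On the sample, each term thus splits into finitely many leaves whose capacities add up to its size. Hence $m_v\le nc_v$. If necessary, a leaf with label $0$ at the root raises the total mass to $n$. ∎

Since $-\xi$ has the same law as $\xi$, and the constant $f(\mathbf 1)$ contributes at most $N^{-1/2}$ to $G_N$, it suffices to bound $\mathbb E\sup\xi\cdot g$ over admissible trees.

For an integer $D\ge1$, let $\Sigma$ be the set of multiples of $1/(nD)$ in $[1/n,1]$.

**Proposition 2.** *Every admissible tree can be replaced by an admissible tree with $\sum_vc_v\le4nD$ and $c_v/m_v\in\Sigma$ for all $v$, while changing each coordinate of the output by at most $3/D$.*

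*Proof.* By induction, $g(j)$ is the least total capacity of a set of nodes whose subtrees contain all leaves with $b_\ell(j)=1$.

Proceeding upward, delete a nonroot internal node $v$ if its current children have total capacity less than $(1+1/D)c_v$, and attach them to its parent. These children can replace $v$ in any covering set. The output therefore increases by a factor of at most $1+1/D$.

Every surviving nonroot internal node satisfies $c_v\le m_v$ and $c_v\le D(\sum_uc_u-c_v)$, where $u$ ranges over its children. Summed over $v$, the right sides telescope to at most $nD$.

Now raise the capacities of these nodes until $c_v/m_v\in\Sigma$, which costs another factor of at most $1+1/D$. The total capacity is at most $(nD+n)+n+1\le4nD$, and $(1+1/D)^2-1\le3/D$. ∎

## 3. Complexity under Truncation

The trees of the previous section can still be arbitrarily large. In this section, we remove their layers one at a time without accumulating a loss.

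### 3.1 Contraction with Biased Noise

We need a version of the contraction principle of Ledoux & Talagrand (1991) in which the noise may be dependent and biased.

**Proposition 3.** *Let $\eta$ be an integrable random vector in which each coordinate has nonnegative conditional mean given the others. Let $s\in\mathbb R$. For any family of pairs $(p,\alpha)\in\mathbb R^N\times\mathbb R$ with $p$ bounded and $\alpha$ bounded below,*
$$\mathbb E\sup\,[\eta\cdot\min(s,p)-\alpha]\le\mathbb E\sup\,[\eta\cdot p-\alpha].$$

*Proof.* By separability and monotone convergence, assume that the family is finite. We remove the truncation in one coordinate $j$ at a time, conditioning on the other coordinates of $\eta$. The objective has the form $\max_k[A_k+\eta_j\min(s,t_k)]$.

Let the index $0$ maximize $A_k$. If $\eta_j\ge0$, the objective has a maximizer with $t_k\ge t_0$. If $\eta_j<0$, it has one with $t_k\le t_0$. In both cases,
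$$\max_k[A_k+\eta_j\min(s,t_k)]\le\max_k[A_k+\eta_jt_k]-\eta_j(t_0-s)_+.$$
Taking the conditional expectation completes the step. ∎

The usual layer-by-layer argument gives a preliminary estimate, which we will use for very small $\epsilon$.

**Proposition 4.** $G_N(\mathcal F_n)\le Cn\sqrt{\ln(nN)/N}$.

*Proof.* Apply Proposition 2 with $D=N$. Since $\sum_vm_v\le4n^2N$, the leaves at depth greater than $d=4n^2N^2$ have total capacity at most $1/N$. Delete them, together with the nodes left without leaves. The total change in each output coordinate is at most $4/N$.

Without changing the output further, lower the capacities from the bottom up so that $\Delta_v=\sum_uc_u-c_v\ge0$. Then
$$g_v-c_v\mathbf 1=\min\Big(0,\ \Delta_v\mathbf 1+\sum_u(g_u-c_u\mathbf 1)\Big),\qquad 2m_v-c_v=\Delta_v+\sum_u(2m_u-c_u).$$
Put $Q_0=(\mathcal B-\mathbf 1)\cup\{\mathbf 1\}$ and $Q_{l+1}=Q_0\cup\min(0,\operatorname{conv}Q_l)$. At the root, $(g_v-c_v\mathbf 1)/(2m_v-c_v)\in Q_d$.

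Let $Z_l=\max(0,\sup_{p\in Q_l}\xi\cdot p-t)$. Proposition 3 gives $\mathbb EZ_{l+1}\le\mathbb EZ_l+\mathbb EZ_0$, and the Gaussian tail gives $\mathbb EZ_0\le|Q_0|\sqrt Ne^{-t^2/2N}$. For $t^2=2N\ln((d+1)|Q_0|)$, we obtain $\mathbb EZ_d\le\sqrt N$. The claim follows from $\xi\cdot g\le|\xi\cdot\mathbf 1|+2n(t+Z_d)$. ∎

### 3.2 An Expectation with Many Temperatures

The functional $\tau\ln\mathbb Ee^{Z/\tau}$ pays $\tau$ for each unit of entropy in a union bound, and Golowich et al. (2018) combined it with contraction. One temperature $\tau$ is not enough here, because $c_v/m_v$ may move up and down between $1/n$ and $1$ along a path.

Fix $\lambda>0$, and put $K=\lfloor\log_2n\rfloor$ and $\tau_i=2^{i-K}$ for $0\le i\le K$. A function $Z:\mathbb R^N\to\mathbb R$ has *slope* $\tau$ if
$$0\le Z(\xi+te_j)-Z(\xi)\le\lambda\tau t\qquad\text{for all }\xi,\ j\text{ and }t\ge0.$$
Let $\mathcal N_i$ be the set of probability densities $e^\psi\gamma$, where $\gamma$ is the standard Gaussian density and $\psi$ has slope $i$. Define
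$$\Gamma(Z)=\sup\Big\{\mathbb E_\nu Z-\sum_{i=0}^K\tau_i\,\mathrm{KL}(\nu\|\mu_i):\ \nu\in\mathcal N_{K+1},\ \mu_i\in\mathcal N_i\Big\}.$$
This functional is monotone and commutes with adding constants. Taking all densities equal to $\gamma$ shows that $\mathbb EZ\le\Gamma(Z)$.

The construction combines the variational formula of PAC-Bayesian analysis (Catoni, 2007) with the stability of exponential weights used in differential privacy (McSherry & Talwar, 2007; Bassily et al., 2016).

**Proposition 5.**

*(a) Proposition 3 holds with $\eta=\lambda\xi$ and with $\Gamma$ in place of $\mathbb E$.*

*(b) If $p\ge0$, then $\Gamma(Z+\lambda\xi\cdot p)\le\Gamma(Z)+(K+1)\lambda^2\|p\|_1$.*

*(c) Let $Z_1,Z_2,\dots$ have slope $\tau_i$ and satisfy $\Gamma(Z_l)\le0$. If $w_l>0$ and $\sum_lw_l\le1$, then $\Gamma\big(\sup_l(Z_l+2\tau_i\ln w_l)\big)\le0$.*

*Proof.* Under $\nu=e^\psi\gamma\in\mathcal N_{K+1}$, integration by parts shows that $\xi_j$ and $\partial_j\psi$ have the same conditional mean given the other coordinates. This mean lies in $[0,(K+1)\lambda]$, which gives (a) and (b).

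For (c), fix $\mu_r\in\mathcal N_r$ for $r\le i$. Put $\tau=\sum_{r\le i}\tau_r\in[\tau_i,2\tau_i]$ and $\bar\mu=\prod_{r\le i}\mu_r^{\tau_r/\tau}$. Jensen's inequality gives
$$\mathbb E_\nu Z-\sum_{r\le i}\tau_r\mathrm{KL}(\nu\|\mu_r)\le\tau\ln\int e^{Z/\tau}\bar\mu,\tag{3}$$
with equality when $\nu\propto e^{Z/\tau}\bar\mu$.

For $Z=Z_l$, this maximizing density belongs to $\mathcal N_{i+1}$. It can therefore also serve as $\mu_r$ for every $r>i$, which makes the remaining divergences zero. Hence $\Gamma(Z_l)\le0$ implies $\int e^{Z_l/\tau}\bar\mu\le1$.

For $Z=\sup_l(Z_l+2\tau_i\ln w_l)$, the integral in (3) is then at most $\sum_lw_l\le1$. The divergences omitted from (3) are nonnegative, so (c) follows. ∎

### 3.3 Comparison for Gated Trees

A *slot* is a finite list of labels. A *marked tree* is a tree with all $c_v/m_v\in\Sigma$ in which every internal node carries a finite list $\omega_v$ of nonempty slots. Let $|\omega_v|$ be the total number of labels in this list, with $|\omega_\ell|=0$ at leaves.

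The *history* $\sigma_v$ is the sequence of pairs $(c_w/m_w,\omega_w)$ over the internal nodes $w$ on the path from the root to $v$, including $v$ if it is internal. Fix any two maps $o$ and $\chi$ from histories to $\{0,1\}^N$. They define the *gated* vectors
$$\hat g_\ell=c_\ell\,b_\ell\,o(\sigma_\ell),\qquad\hat g_v=\min\Big(c_v,\ c_v\chi(\sigma_v)+\sum_u\hat g_u\Big).$$
Thus $o$ switches leaves off, and $\chi$ fills nodes to capacity. Define the *description cost* and the *load* by
$$M=\sum_vc_v(1+|\omega_v|),\qquad F=\sum_\ell\hat g_\ell+\sum_{v\text{ internal}}c_v\chi(\sigma_v).$$

**Theorem 1.** *Let $H=16\ln(4|\mathcal B|nD)$. For every $\lambda>0$,*
$$\mathbb E\sup\big[\lambda\xi\cdot\hat g-HM-(K+1)\lambda^2\|F\|_1\big]\le0,$$
*where the supremum is over all marked trees of mass $n$.*

*Proof.* For a history $\sigma$, consider the marked trees of height at most $d$ and of any mass, with $\sigma$ prefixed to all their histories. Let $Z_d^\sigma$ be the supremum of the bracketed expression divided by the mass. We prove by induction on $d$ that $\Gamma(Z_d^\sigma)\le0$ for all $\sigma$. The theorem then follows by monotone convergence.

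Split the supremum according to the root. A single leaf with label $b$ gives a function $Z_b$ of slope 1, and $\Gamma(Z_b)\le-H$ by Proposition 5(b).

Let $Z_{s,\omega}$ be the supremum over trees with an internal root $v$ whose pair is $(s,\omega)$. It has slope $s$. With $\sigma'=(\sigma,(s,\omega))$,
$$\frac{\hat g_v}{m_v}=\min\Big(s,\ s\chi(\sigma')+\sum_u\frac{m_u}{m_v}\,\frac{\hat g_u}{m_u}\Big).$$
Remove the truncation by (a). The weights $m_u/m_v$ sum to one, so the children, with their costs, contribute at most $Z_{d-1}^{\sigma'}$. By (b), the term $s\chi(\sigma')$ is offset by its contribution to the load. Hence
$$\Gamma(Z_{s,\omega})\le-sH(1+|\omega|).$$

Let $Y_i$ be the supremum of these functions over $s\in(\tau_i/2,\tau_i]$ and all $\omega$, with the leaves included in $Y_K$. Apply (c) to the functions $Z_{s,\omega}+\tau_iH(1+|\omega|)/2$ with weights $e^{-H(1+2|\omega|)/8}$, treating leaves as having $|\omega|=0$. There are at most $(2|\mathcal B|)^r$ lists with $|\omega|=r$, so the weights sum to at most $e^{-H/8}(|\mathcal B|+2nD)\le1$. We obtain
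$$\Gamma(Y_i)\le-\tau_iH/4.$$
For $d=0$ only $Y_K$ occurs, and this proves the claim.

For $d\ge1$ it remains to combine the scales. Put $X_i=\max(Y_0,\dots,Y_i)$, $\delta_0=\tau_0H/4$ and $w=e^{-H/16}$. Suppose that $\Gamma(X_{i-1})\le-\delta_{i-1}$ with $\delta_{i-1}\le\delta_0$. Apply (c) to $X_{i-1}+\delta_{i-1}$ and $Y_i+\tau_iH/4$ with weights $1-w$ and $w$. Since $\ln(1-w)\ge-2w$ and $\tau_iH/8\ge\delta_0$, we get
$$\Gamma(X_i)\le-\delta_i,\qquad\delta_i=\delta_{i-1}-4\tau_iw.$$
Finally, $\delta_K\ge\tau_0H/4-8w\ge0$, because $H\ge32$ and $w\le1/n\le\tau_0$. As $X_K=Z_d^\sigma$, the induction is complete. ∎

## 4. Removal of the Overflow

Without gates, the load at a sample point can be as large as $n$, even though the output is at most 1. In this section, we construct random marks and gates that reduce the load to $n^{o(1)}$ and barely change the output. Fix a tree given by Proposition 2.

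### 4.1 Construction of the Gates

Define the *level* of a node and its rounded capacity by
$$k(v)=\lfloor\log_2(m_v/c_v)\rfloor,\qquad\beta_v=m_v2^{-k(v)}\in[c_v,2c_v).$$
Leaves have level 0, and the root has the largest level, $K$.

Levels need not be monotone along a path, so we use an auxiliary tree on the same nodes, called the *skeleton*. The skeleton parent of a nonroot node $u$ is its nearest proper ancestor of level at least $k(u)$. A skeleton child is a *main* child if it has the level of its skeleton parent, and a *side* child otherwise.

Two main children of $v$ cannot be nested in the original tree, so $\sum_{\rm main}\beta_u\le\beta_v$. Each skeleton path has at most $K$ side edges. The skeleton serves only to define the gates; $\hat g$ is still computed on the original tree.

Each node has a random slot $S_v$. At a leaf, it consists of the label $b_\ell$. At an internal node, it is the concatenation of two independent parts:

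- a copy of $S_u$ for one main child $u$, chosen with probability $\beta_u/\beta_v$, or nothing with the remaining probability;
- for each side child $u$, a $\mathrm{Poisson}(\beta_u/\beta_v)$ number of independent copies of $S_u$.

This replaces nested capacities by random unit capacities, in the spirit of reductions from laminar to partition matroids (Jaillet et al., 2013).

The marks are drawn independently at all internal nodes. For each side child $u$, the list $\omega_v$ receives a $\mathrm{Poisson}(2\beta_u/\beta_v)$ number of independent copies of $S_u$. Empty slots are discarded.

A slot *hits* the point $j$ if it contains a label with $b(j)=1$. Let $t_v^-(j)$ count the slots that hit $j$ in the marks of the proper skeleton ancestors of $v$, and let $t_v(j)$ also count those in $\omega_v$. For an integer $a\ge1$, set
$$o(\sigma_\ell)=1[t_\ell^-<a],\qquad\chi(\sigma_v)=1[t_v^-<a\le t_v].\tag{4}$$
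The history determines the levels along a path, so (4) defines maps $o$ and $\chi$ that do not depend on the tree. We say that $v$ *closes* $j$ if $\chi(\sigma_v)_j=1$.

For the rest of this section, fix $j$ and omit it from the notation. Put
$$z_v=\beta_v\Pr(S_v\text{ hits }j),\qquad\pi_v=\sum_{\rm main}z_u,\qquad\kappa_v=\sum_{\rm side}z_u,\qquad\rho_v=\kappa_v/\beta_v.$$
The number of hits in $\omega_v$ is $\mathrm{Poisson}(2\rho_v)$. At leaves $z_\ell=g_\ell$, and at internal nodes
$$z_v=\beta_v(1-e^{-\rho_v})+\pi_ve^{-\rho_v}.\tag{5}$$
Using $\frac{2-\rho}{2+\rho}\le e^{-\rho}\le\frac1{1+\rho}$, we get
$$e^{-\rho_v}(\pi_v+\kappa_v)\le z_v\le\Big(1-\frac{\rho_v}{2+\rho_v}\Big)(\pi_v+\kappa_v).\tag{6}$$
Let $A_v$ be the sum of $\rho_w$ over the proper skeleton ancestors $w$ of $v$. Then $t_v^-$ is $\mathrm{Poisson}(2A_v)$.

### 4.2 Description Cost and Load

**Proposition 6.** $\mathbb EM\le(4D+2K)n$ *and* $\mathbb EF(j)\le(4K+2)2^a$.

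*Proof.* By induction, $\beta_u\mathbb E|S_u|$ is the total capacity of the original leaves in the skeleton subtree of $u$. Also $c_v\mathbb E|\omega_v|\le2\sum_{\rm side}\beta_u\mathbb E|S_u|$. Each leaf lies below at most $K$ side edges, which proves the first bound.

The left inequality in (6) shows that every antichain $\mathcal A$ of the skeleton satisfies
$$\sum_{u\in\mathcal A}z_ue^{-A_u}\le z_{\rm root}\le2.\tag{7}$$
Moreover, $\Pr(t_v^-<a)\le2^a\,\mathbb E2^{-t_v^-}=2^ae^{-A_v}$. By (7), the leaves contribute at most $2\cdot2^a$ to the expected load.

An internal node must have a hit in order to close $j$. It therefore contributes at most
$$c_v(1-e^{-2\rho_v})\,2^ae^{-A_v}\le2^{a+1}\beta_v(1-e^{-\rho_v})e^{-A_v}=2^{a+1}\Big(z_ve^{-A_v}-\sum_{\rm main}z_ue^{-A_u}\Big),$$
where the equality is (5). Over the nodes of one level $k\ge1$, these terms telescope to a sum over the topmost nodes of that level in the skeleton. By (7), that sum is at most $4\cdot2^a$. Nodes of level 0 have no side children and contribute nothing. ∎

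### 4.3 Error of the Gates

The load grows like $2^a$, so the threshold $a$ has to be much smaller than $K$. The next result shows that about $\sqrt K$ hits are enough.

**Proposition 7.** *Let $C_1=10^4$. Then $\hat g\ge g$, and for $0<\zeta\le1/100$,*
$$\mathbb E\hat g(j)-g(j)\le64\,\zeta^{-2}\exp\big(C_1\zeta^2K-\zeta a/2\big).$$

*Proof.* A leaf that is switched off has an ancestor $v$ that closes $j$, and there $\hat g_v=c_v\ge g_v$. Hence $\hat g\ge g$ at the root.

Call an internal node *live* if it and all its ancestors satisfy $g_v<c_v$. A *frontier* node is a topmost node that is not live. It is a leaf or satisfies $g_v=c_v$, so $\hat g_v\le g_v$ there. At live nodes $g_v=\sum_ug_u$. Consequently,
$$\hat g-g\le\sum_{v\text{ live}}c_v\,1[v\text{ closes }j].$$

The indicator is at most $(t_v-t_v^-)(1+\zeta)^{t_v-a}$. The mean of this quantity is at most $4\rho_v(1+\zeta)^{-a}e^{2\zeta(A_v+\rho_v)}$. Therefore
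$$\mathbb E\hat g-g\le4e^{-\zeta a/2}E_{\rm root},\tag{8}$$
where $E_v=0$ if $v$ is not live, and otherwise
$$E_v=e^{2\zeta\rho_v}\Big(\kappa_v+\sum_uE_u\Big).$$
Here and below, $\sum_u$ runs over skeleton children.

Define $q_v=z_v$ if $v$ is not live, and $q_v=\sum_uq_u$ otherwise. By (6), $z_v\le q_v$. We claim that every live node satisfies
$$q_v\le4g_v\le4\beta_v.\tag{9}$$
Indeed, $q_v$ is a sum of terms $z_u$ over nodes $u$ that are not live but have a live skeleton parent. Group them by the frontier node $w$ whose original subtree contains them.

If $w$ is a leaf, its group contributes at most $g_w$. Otherwise, every node strictly above $u$ on the path to $w$ has level less than $k(u)$. Thus $k(u)\ge k(w)$, and two members of the group with equal levels are never nested. The group contributes at most
$$\sum_{k\ge k(w)}m_w2^{-k}=2\beta_w\le4c_w=4g_w.$$
The values $g_w$ of the frontier nodes below $v$ add up to $g_v$, which proves (9).

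Now put $\Psi(q,z)=4q-z-z^2/q$, with $\Psi(0,0)=0$. For $0\le z\le q$, it lies in $[2q,4q]$. We prove by induction up the skeleton that
$$\zeta^2E_v\le e^{C_1\zeta^2k(v)}\,\Psi(q_v,z_v).\tag{10}$$
This is immediate if $v$ is not live or $q_v=0$. Otherwise, write $q=q_v$, $\rho=\rho_v$, $\theta=(\pi_v+\kappa_v)/q$ and $\theta_u=z_u/q_u$, ignoring children with $q_u=0$. By (9), $\rho\le4$.

A side child has a lower level than $v$, and
$$e^{-C_1\zeta^2}\Psi(q_u,z_u)\le\Psi(q_u,z_u)-C_1\zeta^2q_u.$$
Since $\kappa_v\le\sum_{\rm side}q_u$, the induction hypothesis gives
$$e^{-C_1\zeta^2k(v)}\zeta^2E_v\le e^{2\zeta\rho}X\le X+16\zeta\rho q,\tag{11}$$
where
$$X=\sum_u\Psi(q_u,z_u)-(C_1-1)\zeta^2\sum_{\rm side}q_u\ \in[0,4q].$$
The variance identity and the right inequality in (6) give
$$\sum_u\Psi(q_u,z_u)=\Psi(q,\theta q)-\sum_uq_u(\theta_u-\theta)^2,\qquad\Psi(q,\theta q)\le\Psi(q,z_v)-\frac{\rho\theta q}6.$$
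In view of (11), it remains to check that
$$16\zeta\rho q\le\frac{\rho\theta q}6+\sum_{\rm side}q_u\big[(\theta_u-\theta)^2+(C_1-1)\zeta^2\big].$$

If $\theta\ge96\zeta$, the first term on the right suffices. Otherwise, (9) gives $\rho q\le4\kappa_v=4\sum_{\rm side}q_u\theta_u$, and the second term suffices because
$$64\zeta\theta_u=64\zeta(\theta_u-\theta)+64\zeta\theta\le(\theta_u-\theta)^2+(1024+6144)\zeta^2.$$
This proves (10).

If the root is live, then $\Psi\le4q_{\rm root}\le16$ there. If it is not, then $E_{\rm root}=0$. Substitution in (8) completes the proof. ∎

## 5. Sample Complexity

We can now combine the comparison inequality with the gates.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for all $n\ge3$ and $0<\epsilon\le1/2$, we have $G_N(\mathcal F_n)\le\epsilon$ whenever*
$$N\ge N_0(n,\epsilon):=\frac n{\epsilon^2}\exp\Big(C_0\sqrt{\ln n\,\ln(\epsilon^{-1}\ln n)}\Big).$$

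*Proof.* Put $\Lambda=\ln(\epsilon^{-1}\ln n)$ and $R=\sqrt{\Lambda\ln n}$. Both are bounded below by positive constants. It suffices to show that
$$G_N(\mathcal F_n)\le\frac\epsilon2+\sqrt{\frac{ne^{CR}\ln(nN/\epsilon)}N},\tag{12}$$
because $\ln(n/\epsilon)\le CR^2$ and the last term decreases in $N$.

If $\epsilon<1/n$, then $n\le e^R$, and (12) follows from Proposition 4.

Suppose that $\epsilon\ge1/n$, so that $1/\epsilon\le e^R$ and $\Lambda\le2\ln n$. Choose
$$D=\lceil12/\epsilon\rceil,\qquad\zeta=\tfrac1{100}\min\big(1,\sqrt{\Lambda/K}\big),\qquad a=\Big\lceil\frac2\zeta\Big(\Lambda+\ln\frac{256}{\zeta^2\epsilon}\Big)\Big\rceil.$$
Then $C_1\zeta^2K\le\Lambda$ and $a\le C\Lambda/\zeta\le CR$. By Propositions 2 and 7, the output of every admissible tree is within $\epsilon/2$, in each coordinate, of the average $\bar g$ of $\hat g$ over the random marks.

Let $W(\xi)$ be the supremum in Theorem 1 for the maps (4). Averaging over the marks and using Proposition 6, we obtain, simultaneously for all trees,
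$$\lambda\xi\cdot\bar g\le H(4D+2K)n+\lambda^2(K+1)(4K+2)2^aN+W(\xi).$$
Since $\mathbb EW\le0$, optimizing over $\lambda$ gives
$$\mathbb E\sup\xi\cdot\bar g\le2\sqrt{nN\,H\,(4D+2K)(K+1)(4K+2)\,2^a}.$$
Here $H\le C\ln(nN/\epsilon)$, and each of $D$, $K$ and $2^a$ is at most $e^{CR}$. Together with Proposition 1, this proves (12). ∎

In particular, $N_0=n^{1+o(1)}$ whenever $\epsilon=n^{-o(1)}$, and $N_0=\epsilon^{-2-o(1)}$ for fixed $n$. Both exponents match (2). By the arithmetic-geometric mean inequality, every $\delta>0$ also has a constant $C_\delta$ such that
$$N_0(n,\epsilon)\le C_\delta\,n^{1+\delta}\epsilon^{-C_\delta}.\tag{13}$$

### 5.1 Pairs of Residual Networks

Consider the estimators $r_1-r_2$ whose branches are monotone networks with values in $[0,B]$. Their Gaussian complexity is at most $2B\,G_N(\mathcal F_n)$. By (1), if $N\ge N_0(n,\epsilon)$, then with probability at least $1-\eta$ all of them satisfy
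$$|\text{test error}-\text{training error}|\le6B\epsilon+\sqrt{\ln(2/\eta)/(2N)}.$$
This holds for any training algorithm. The condition on $B$ is checked by evaluating each branch at $\mathbf 0$ and $\mathbf 1$.

Nar & Sastry proposed to split a smooth function into two strictly convex increasing parts and to approximate each part by one branch. The small complexity of the class prevents this in general, however the parts are chosen.

**Proposition 8.** *Let $n\ge5$. The functions in $C^2([0,1]^n)$ that are differences of two uniform limits of monotone networks form a meagre set.*

*Proof.* For $B\in\mathbb N$, let $U_B$ consist of the $C^2$ functions in the uniform closure of $B(\mathcal F_n-\mathcal F_n)$. Every function in the statement belongs to some $U_B$. Each $U_B$ is closed, convex and symmetric, so if it has an interior point, it contains a ball around 0.

That ball contains all signed sums of $N=l^n$ disjoint smooth bumps of width $1/l$ and height $\alpha l^{-2}$, with $\alpha>0$ independent of $l$. Proposition 4, applied at their centers, gives
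$$\alpha l^{-2}\le CBn\,l^{-n/2}\sqrt{\ln(nl^n)}.$$
This fails for large $l$. Hence every $U_B$ is nowhere dense. ∎

### 5.2 Deep Submodular Functions

A *monotone deep submodular function* on $\{0,1\}^n$ is built from the coordinates by nonnegative linear combinations and by nondecreasing concave functions on $\mathbb R_+$ that vanish at 0. It is nondecreasing and subadditive. For such a function $g$ and any $t>0$, interpolating the activations shows that $(1-g(\mathbf 1-x)/t)_+$ agrees on the Boolean cube with a member of $\mathcal F_n$.

The next theorem makes no assumption on the range of the target.

**Theorem 3.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. Let $g^*$ be a monotone deep submodular function, let $\epsilon,\eta\in(0,1/2]$, and draw $N\ge C_\delta n^{1+\delta}\epsilon^{-C_\delta}\ln(2/\eta)$ points independently from any distribution. With probability at least $1-\eta$, every monotone deep submodular function $g$ that agrees with $g^*$ on these points satisfies*
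$$\Pr_y\big(|g(y)-g^*(y)|>\epsilon g^*(y)\big)\le\epsilon.$$

*Proof.* If $g^*(y)>0$, let $t(y)$ be the power of two with $t(y)/4<g^*(y)\le t(y)/2$, and put $u_g(y)=\min(1,g(y)/t(y))$. If $g^*(y)=0$, put $u_g(y)=1[g(y)>0]$.

The event in the statement implies $|u_g(y)-u_{g^*}(y)|\ge\epsilon/4$. By (1) and Markov's inequality, it suffices to show that the class $\{u_g\}$ has Gaussian complexity at most $4\epsilon'$, where $\epsilon'=\epsilon^2/100$.

Fix a sample. Classify the functions $g$ by comparing each $g(e_i)$ with $0$, $t$ and $\epsilon't/n$, for all scales $t$ occurring in the sample. There are at most $(2N+2)^n$ classes. Within one class, $u_g$ is fixed wherever $g^*=0$.

At scale $t$, an element with $g(e_i)\ge t$ forces $u_g=1$ on the points that contain it. The elements with $g(e_i)<\epsilon't/n$ can all be deleted with error at most $\epsilon'$, by subadditivity. Let $n_t$ be the number of remaining elements. Then
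$$\sum_tn_t\le n\big(1+\log_2(n/\epsilon')\big).$$

Suppose that $N_t$ points have scale $t$. By Theorem 2 and the trivial bound $G_N\le1$, they contribute at most $2\epsilon'N_t+(3n_t/n)N_0(n,\epsilon')$ to the expected supremum within the class. The factor 3 covers the case $n_t<3$.

By Gaussian concentration, taking the maximum over the classes adds at most $\sqrt{2Nn\ln(2N+2)}$. Summing over $t$ and using (13), the total is at most $4\epsilon'N$ for the stated sample size. ∎

## 6. Discussion

We showed that bounded monotone networks generalize from $n^{1+o(1)}$ samples at every depth and width. The absence of overfitting in this architecture therefore does not require imperfect optimization. It is enough that the two branches stay bounded. Some such condition is necessary, since differences of monotone networks include all linear combinations of the functions $e^{v\cdot x}$ with $v\ge0$, and these are dense in $C([0,1]^n)$.

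Theorem 2 does not determine the joint dependence on $n$ and $\epsilon$. When $\epsilon$ is a fixed negative power of $n$, a polynomial gap to (2) remains. We conjecture that $G_N(\mathcal F_n)$ equals $\sqrt{n/N}$ up to logarithmic factors for all $N\ge n$.

The results are statistical, and the constants are large. They do not provide an efficient training algorithm, nor do they show that gradient descent keeps the branches bounded. They also treat the inputs as fixed features, so the convolutional layer in the experiment of Nar & Sastry would have to be accounted for separately.

Lastly, Theorem 1 holds for arbitrary gates determined by the history. Any better rule for detecting overflow, with a comparable description cost, would immediately improve the sample bound.
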